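# Sharp bounds for a SIR epidemic model with staggered limited quarantine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Susceptible-Infected-Recovered (SIR) control problem with limited quarantine of Balderrama et al., without running cost, when the limit $\tau$ on the strict quarantine applies to each person separately. The population may be divided into finitely many cohorts with different calendars, and transmission between two cohorts is proportional to the product of their activities. We measure a schedule by its *effective length*, the duration of the optimally timed population-wide complete lock-down that gives the same final size. For a complete quarantine and no mild measures, $n\ge2$ cohorts never achieve more than $(3-\frac1{n-1})\tau$, and no smaller constant is valid for all data. In the same case, with no deadline, no initial immunity and an exponentially small initial infected fraction, we compute the optimal factor as $\tau\to\infty$. It equals $2$ up to a basic reproduction number of about $3.11$, and then increases to $3$. For general quarantine levels, with fixed data and under a reachability condition, we determine the optimal effective length up to an additive constant. If the strict quarantine allows some transmission, a bounded number of lock-downs per person then gains only a bounded amount.

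## 1 Introduction

When no vaccine is expected, a temporary quarantine cannot prevent an epidemic from reaching herd immunity. It can reduce the overshoot, that is, the infections that occur beyond the threshold. The size of this reduction depends on how long people are willing to stay in quarantine.

Balderrama, Peressutti, Pinasco, Sánchez de la Vega and Vazquez [3] studied this limitation in the SIR model of Kermack and McKendrick [10]. In their problem the intervention ends at a time $T$, and the population tolerates a strict quarantine for a time $\tau<T$. They proved that an optimal control contains a single strict lock-down, and studied its position. Single lock-downs are also optimal under a deadline alone [5, 11], under a limit on the duration [4, 9], and under an integral budget [6]. In all these results everybody is restricted at the same time.

Tolerance of quarantine, however, is a property of each person. A planner can respect it while giving different calendars to different people. This raises three questions about how far the optimum of [3] can be improved:

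1. Is there a limit, valid for all data, to the gain from staggering the quarantine?
2. Is the best use of staggering simply to rotate equal cohorts?
3. Does it remain unnecessary to split a person's quarantine into several intervals?

It is known that rotation can help. Meidan et al. [12] showed by simulation that two alternating cohorts do better than a population-wide intermittent quarantine, and Serra et al. [13] also analysed alternating strategies. Ely, Galeotti and Steiner [8] optimized the frequency of rotation within an organization. Sheffield [14] found advantages of coordination in low-prevalence models that leave out herd immunity. Acemoglu et al. [1] studied the shielding of groups that differ in risk, whereas our cohorts are identical. We are not aware of an earlier bound on the final size that covers all staggered schedules with a limit on each person's quarantine.

Theorem 1 answers the first question with a non-asymptotic lower bound on the final size. For a complete quarantine and no mild measures, it says that no staggered schedule does better than the best simultaneous lock-down of length $3\tau$. With $n\ge2$ cohorts the constant is $3-\frac1{n-1}$, and Corollary 1 shows that it is sharp for each $n$. One might have expected the constant $2$, since two people can be kept apart for at most $2\tau$.

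Theorem 2 answers the second question for a long complete quarantine, with no mild measures, no deadline, no initial immunity and an exponentially small initial outbreak. There is a critical reproduction number $R_c\approx3.11$. Below it, rotation of many equal cohorts is asymptotically optimal, with factor $2$. Above it, a larger factor is obtained by shielding a minority during the wave, then confining the majority, and finally rotating the minority. We compute this factor and prove that no schedule exceeds it asymptotically.

For general quarantine levels, with fixed data and under a reachability condition, Theorem 3 shows that the gain from staggering grows linearly with the length of the intervention, and gives its exact rate. By Theorem 4, if the strict quarantine allows some transmission, a linear gain by bang-bang calendars needs a linear number of lock-downs per person. So in this setting the answer to the third question is negative.

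Section 2 introduces the model, and Section 3 proves the universal bound. Section 4 treats the complete quarantine and Section 5 the general case. Section 6 gives a numerical example and Section 7 the conclusions. One technical lemma is proved in the Supplement.

## 2 Description of the model

We use the parameters of [3]. The recovery rate is $\gamma$. The reproduction numbers under strict quarantine, mild quarantine and no intervention are $0\le\sigma_1<\sigma_2\le\sigma_0$, and $0<\tau<T$. The initial susceptible and infected fractions satisfy $x_0>1/\sigma_0$, $y_0>0$ and $x_0+y_0\le1$. There is no running cost.

A *schedule with $n$ cohorts* consists of sizes $m_1,\dots,m_n>0$ with sum one and measurable controls $s_1,\dots,s_n$, each satisfying the constraints of [3]:
$$
s_i\in[\sigma_1,\sigma_2]\ \text{ on }[0,T],\qquad s_i=\sigma_0\ \text{ on }(T,\infty),\qquad \int_0^Ts_i\,dt\ge\sigma_1\tau+\sigma_2(T-\tau).\tag{1}
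$$
The susceptible and infected members of cohort $i$ evolve by
$$
x_i'=-\gamma x_i\sum_j\sqrt{s_is_j}\,y_j,\qquad y_i'=-x_i'-\gamma y_i,\qquad (x_i,y_i)(0)=m_i(x_0,y_0).\tag{2}
$$
This is the quadratic matching rule used in [1, 2]. A person with $s_i=0$ neither infects nor is infected, and the contact rate between two other people is unaffected. If all the $s_i$ coincide, the totals $x=\sum x_i$ and $y=\sum y_i$ solve the system of [3]. The goal is to maximize $x_\infty=\lim_{t\to\infty}x(t)$. After time $T$ the totals follow the uncontrolled SIR system, so $y\to0$ and $0<x_\infty<1/\sigma_0$.

Put $h(z)=z-1-\ln z$ and $W=\sigma_0y+h(\sigma_0x)$. This is the classical first integral of the uncontrolled system, used in the same role in [5]. We define the *effective length* $\ell$ of a schedule by
$$
h(\sigma_0x_\infty)=W(0)\,e^{-\gamma\ell}.\tag{3}
$$
Then $x_\infty$ is an increasing function of $\ell$, and as $\ell\to\infty$ the overshoot satisfies
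$$
1/\sigma_0-x_\infty\sim\sigma_0^{-1}\sqrt{2W(0)}\;e^{-\gamma\ell/2}.
$$
A simultaneous complete lock-down of duration $\ell$, started when $x=1/\sigma_0$, gives exactly (3). By [3, Corollary 1], it is the optimal control for that duration when the deadline is far enough away.

Let $\ell_n$ be the supremum of $\ell$ over schedules with $n$ cohorts, and let $\ell_\infty=\sup_n\ell_n$. The optimum of [3] is $\ell_1$. With $p=\tau/T$, define
$$
\begin{aligned}
\bar\sigma&=p\sigma_1+(1-p)\sigma_2,& B&=T(1-\bar\sigma/\sigma_0),\\
\hat\sigma&=\big(p\sqrt{\sigma_1}+(1-p)\sqrt{\sigma_2}\big)^2,&\qquad \hat B&=T(1-\hat\sigma/\sigma_0).
\end{aligned}\tag{4}
$$
For $\sigma_1=0$ and $\sigma_2=\sigma_0$ we have $B=\tau$ and $\hat B=(2-p)\tau$.

In the lemmas and in all proofs we rescale time so that $\gamma=1$, and we multiply $x_i$ and $y_i$ by $\sigma_0$. In terms of the *activities* $a_i=\sqrt{s_i/\sigma_0}\in[0,1]$, system (2) becomes
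$$
x_i'=-a_ix_iF,\qquad y_i'=a_ix_iF-y_i,\qquad F=\sum_ja_jy_j,\tag{5}
$$
and (1) implies
$$
\int_0^\infty(1-a_i)\,dt\le\int_0^\infty(1-a_i^2)\,dt\le B.\tag{6}
$$
We write $X$ and $Y$ for the rescaled totals, so that herd immunity is $X=1$. The function $W=Y+h(X)$ is nonincreasing, since $W'=-Y+F\sum_ia_ix_i/X\le0$. Also
$$
\int_0^\infty F\,dt\le\int_0^\infty Y\,dt=X(0)+Y(0)-X_\infty\le\sigma_0,
$$
and so $x_i(\infty)\ge e^{-\sigma_0}x_i(0)>0$.

Our constructions use two elementary facts. The first is standard averaging.

**Lemma 1.** *Suppose that $N$ cohorts are in the same state at the beginning of a bounded time interval. During this interval, shift a list of activities $\alpha_1,\dots,\alpha_N$ cyclically among them, in equal steps and for a whole number of cycles. Keep the other activities constant. As the step tends to zero, the solution converges uniformly to the one in which these $N$ cohorts have the constant activity $\bar\alpha=\frac1N\sum\alpha_j$.*

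*Proof.* The products $a_ia_j$ converge weakly-$*$ to their means $A_{ij}$ over a cycle, and (5) is affine in these products. The solutions are uniformly bounded and Lipschitz. By the Arzelà–Ascoli theorem and uniqueness, they converge to the solution with coefficients $A_{ij}$. If $i$ is a rotating cohort, the mean of $A_{ij}$ over the rotating $j$ is $\bar\alpha^2$, and $A_{ij}=\bar\alpha a_j$ for the other $j$. Hence the solution described in the statement solves the averaged system. ∎

Since $\ell_n$ is a supremum, we may use this limit when bounding it from below.

**Lemma 2.** *Let $0<r<1$. Suppose that $X>1$ and $\ln X=r(X+Y-1)$ at time $t_0$. As long as all activities equal $\sqrt r$ from then on, $W(t_0+t)\le Ce^{-(1-r)t}$, where $C$ depends only on $r$ and $X(t_0)$.*

*Proof.* The totals solve $X'=-rXY$, $Y'=(rX-1)Y$, which conserves $\ln X-r(X+Y-1)$. If this system is continued forever, then $Y\to0$ and $X$ tends to a limit at most $1/r$. The function $\ln z-r(z-1)$ is increasing on $(0,1/r]$, so the limit is $1$. Thus $Y$ decays exponentially, and so does $X-1=\int_t^\infty rXY$. The equation for $Y$ now gives $Y=O(e^{-(1-r)t})$. The same bound follows for $X-1$ and for $h(X)$. ∎

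## 3 Staggering at most triples the quarantine

We compare the epidemic with a linear one that is exactly at the herd immunity threshold. Given a probability vector $\rho$ with positive entries, put $\bar a=\sum_i\rho_ia_i$ and let $v$ solve
$$
-v_i'=a_i\phi-v_i,\qquad\phi=\sum_j\rho_ja_jv_j,\qquad v_i=1\ \text{ on }[T,\infty).\tag{7}
$$
The number $v_i(t)$ is the reproductive value of a member of cohort $i$ who is infectious at time $t$. In integral form,
$$
v_i(t)=\int_t^\infty e^{t-s}a_i\phi\,ds\ \le\ P(t):=\int_t^\infty e^{t-s}\phi\,ds.\tag{8}
$$
In reversed time, (7) is a cooperative linear system. Therefore $v$ is positive and is a nondecreasing function of the activities. In particular $v_i\le1$.

Let $c_1=1$ and $c_n=3-\frac1{n-1}$ for $n\ge2$. Item 1 below uses a weighted sum of logarithmic derivatives, a familiar device in the comparison of Floquet and Perron eigenvalues [7].

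**Lemma 3.** *Let $a_1,\dots,a_n$ take values in $[0,1]$ and equal $1$ after time $T$. For every $\rho$ and every $t\ge0$:*

1. $\sum_i\rho_i\ln v_i(t)\ge-\int_t^\infty(1-\bar a^2)\,ds$.
2. *If (6) holds, then $v_i(t)\ge e^{-c_nB}$ for all $i$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$
-\frac d{dt}\sum_i\rho_i\ln v_i=\Big(\sum_i\frac{\rho_ia_i}{v_i}\Big)\Big(\sum_j\rho_ja_jv_j\Big)-1\ge\bar a^2-1.
$$
This proves item 1, and also item 2 for $n=1$.

Let $n\ge2$ and fix a cohort $\omega$. Put $b_\omega=1$ and $b_i=a_i$ for $i\ne\omega$, and let $\tilde v$ solve (7) for the activities $\tilde a_i=a_\omega b_i$. Since $\tilde a_i\le a_i$, we have $v_\omega\ge\tilde v_\omega$. Since $\tilde a_\omega\ge\tilde a_i$, formula (8) gives $\tilde v_\omega\ge\tilde v_i$ for all $i$. Write $\bar b=\sum\rho_ib_i$. Item 1 applied to $\tilde v$ yields
$$
-\ln v_\omega(t)\le\int_0^\infty(1-a_\omega^2\bar b^2)\,ds\le B+\int_0^\infty(1-\bar b^2)\,ds.
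$$
Using $1-b_ib_j\le(1-b_i^2)+(1-b_j^2)$ for $i\ne j$, we get
$$
1-\bar b^2=\sum_{i,j}\rho_i\rho_j(1-b_ib_j)\le\sum_{i\ne\omega}(2\rho_i-\rho_i^2)(1-a_i^2).
$$
With $z=1-\rho_\omega\le1$, the sum of the coefficients on the right is at most $2z-\frac{z^2}{n-1}\le2-\frac1{n-1}$. Item 2 follows from (6). ∎

To pass to the nonlinear system, from now on we take for $\rho$ the *final* distribution of the susceptibles,
$$
\rho_i=x_i(\infty)/X_\infty .
$$

**Lemma 4.** *For every schedule:*

1. $h(X_\infty)\ge\sum_iv_i(t)y_i(t)$ *for all $t\ge0$.*
2. $h(X_\infty)\ge\nu\,W(0)$*, where $\nu=\min_{i,t}v_i(t)$.*

*Proof.* From (5) and (7),
$$
\frac d{dt}\sum_iv_iy_i=\sum_iv_iq_i,\qquad q_i=(x_i-\rho_i)a_iF=-\rho_i\frac d{dt}h(x_i/\rho_i).\tag{9}
$$
Let $q_i^\pm$ be the positive and negative parts of $q_i$, and put
$$
S_+=Y(0)+\sum_i\int_0^\infty q_i^+dt,\qquad S_-=\sum_i\int_0^\infty q_i^-dt.
$$
Each ratio $x_i/\rho_i$ decreases to the same limit $X_\infty<1$. The function $q_i$ can be negative only once this ratio is below $1$. From then on, $h(x_i/\rho_i)$ increases from a nonnegative value to $h(X_\infty)$. Hence $S_-\le h(X_\infty)$. Integrating (9) over $[t,\infty)$ and using $0<v_i\le1$ proves item 1.

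Integrating (9) over $[0,\infty)$ gives $\nu S_+\le S_-$. On the other hand, $h$ is convex, so
$$
S_+-S_-=Y(0)+\sum_i\rho_i\,h\big(x_i(0)/\rho_i\big)-h(X_\infty)\ge W(0)-h(X_\infty).
$$
Therefore $W(0)-h(X_\infty)\le(\nu^{-1}-1)S_-\le(\nu^{-1}-1)h(X_\infty)$, which is item 2. ∎

**Theorem 1.** *For all data as in Section 2, every schedule with $n$ cohorts satisfies*
$$
h(\sigma_0x_\infty)\ge W(0)\,e^{-c_n\gamma B}.
$$
*Equivalently, $\ell_n\le c_nB$. In particular, if $\sigma_1=0$ and $\sigma_2=\sigma_0$, then $\ell_2\le2\tau$, $\ell_3\le\frac52\tau$ and $\ell_\infty\le3\tau$, whatever the deadline $T$.*

*Proof.* Combine item 2 of Lemma 3 with item 2 of Lemma 4. ∎

## 4 Characterization of the optimal gain for $\sigma_1=0$ and $\sigma_2=\sigma_0$

In this section we assume
$$
\sigma_1=0,\qquad\sigma_2=\sigma_0=R>1,\qquad x_0=1-y_0,\qquad0<y_0\le e^{-\gamma\tau},\tag{10}
$$
and we let $\tau\to\infty$ with $R$ and $\gamma$ fixed. All estimates are uniform in $y_0$. We remove the deadline by setting $\ell_n^*=\sup_T\ell_n$ and $\ell_\infty^*=\sup_n\ell_n^*$. Note that $W(0)\to h(R)>0$. Define
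$$
\beta=1-\frac{R-1}{e^{R-1}-1},\qquad f(b)=\frac{2b(R-2b)}{R-b},\qquad\lambda(R)=\max\{2,\ 1+f(\beta)\}.\tag{11}
$$

**Remark 1.** The number $\beta$ increases from $0$ to $1$ with $R$. Moreover $\beta\le R/4$. Indeed, with $z=R-1$ this inequality reads $(3-z)e^z\le3+3z$. It is an equality at $z=0$, and the left side has derivative at most $e$.

Next, $f'(b)=4-2R^2/(R-b)^2$ is positive on $[0,R/4]$, and $f(b)$ increases with $R$ for fixed $b>0$. So $f(\beta)$ increases strictly from $0$ to $2$. There is therefore a unique $R_c$ at which $f(\beta)=1$, and evaluation gives $3.11<R_c<3.12$. We have $\lambda=2$ on $(1,R_c]$, while $\lambda$ increases strictly to $3$ on $[R_c,\infty)$. For example, $\lambda(5)\approx2.43$ and $\lambda(10)\approx2.78$.

### 4.1 Two families of schedules

**Proposition 1.** *Assume (10), and fix $n\ge2$ and $0<b<\beta$. Then:*

1. $\ell_n^*\ge\big(2-\frac1n\big)\tau-O(1)$.
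2. $\ell_n^*\ge\Big[1+\big(2-\frac1{n-1}\big)\frac{f(b)}2\Big]\tau-O(1)$.

*Proof.* For item 1, take $n$ equal cohorts and let $r=(1-1/n)^2$. Fix $\xi>1$ so close to $1$ that
$$
0<Y_\xi:=r^{-1}\ln\xi-\xi+1<h(R)-h(\xi).
$$
Wait until $X=\xi$, when $Y=h(R)-h(\xi)+o(1)$. Quarantine everybody until $Y=Y_\xi$, which takes a bounded time. Then rotate the cohorts, with one in quarantine at a time, for a time $n(\tau-O(1))$. Since $n(1-r)=2-1/n$, Lemmas 1 and 2 give the result.

For item 2, divide the population into a cohort $A$ of size $1-b/R$ and a group $S$ of size $b/R$. Divide $S$ into $N=n-1$ equal cohorts. The condition $b<\beta$ is equivalent to
$$
h(1-b)<h(R-b).\tag{12}
$$
This forces $R-b>1$, because $h$ decreases on $(0,1]$. Put
$$
d=\frac{b\tau}{R-b}\le\frac\tau3,\qquad\delta=e^{-(R-b-1)d}\ge e^{-b\tau}.
$$
For large $\tau$ we have $Y(0)<\delta$. The schedule depends on a parameter $\xi\in[1,1+1/\tau]$ and has four steps.

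*Step 1: wait until $Y=\delta$.* Conservation of $W$ gives $X=R-O(\delta)$ at this time.

*Step 2: quarantine $S$ until $X=\xi$.* During this step $x_S=b-O(\delta)$ is constant. Cohort $A$ follows the uncontrolled system from $x_A^0=R-b-O(\delta)$ and $y_A^0=(1-b/R)\delta$. Thus $y_A=y_A^0+h(x_A^0)-h(x_A)$. By (12), $x_A$ reaches the required value $\xi-x_S=1-b+o(1)$. The time taken is
$$
\int_{\xi-x_S}^{x_A^0}\frac{dz}{z\,\big(y_A^0+h(x_A^0)-h(z)\big)}=\frac{\ln(1/\delta)}{R-b-1}+O(1)=d+O(1).
$$
To see this, note that the denominator is bounded below away from the upper endpoint. At $z=x_A^0-\zeta$ it equals $x_A^0y_A^0+(R-b-1)\zeta+O(\zeta^2+\delta\zeta)$. At the end of the step,
$$
y_S=O(\delta e^{-d})=O(e^{-b\tau}).
$$

*Step 3: release $S$ and quarantine $A$ for a time $\tau$.* Now $y_A'=-y_A$ and $y_S'\le(b-1)y_S$. There are $O(e^{-b\tau})$ new infections, and at the end $Y=O(e^{-\tau})$.

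*Step 4: release $A$ and rotate the cohorts of $S$.* Their unused allowance is $\tau'=\tau-d+O(1)$. Keep one of them in quarantine at a time, for a total time $N\tau'$. By Lemma 1, we may give $S$ the constant activity $\alpha=1-1/N$.

Since $Y'\le(X-1)Y\le Y/\tau$, this step produces $O(\tau e^{-\tau})$ new infections. Hence $x_S=b-o(1/\tau)$ throughout. The function $F=y_A+\alpha y_S$ satisfies
$$
F'=\big(X-1-(1-\alpha^2)x_S\big)F,\qquad N(1-\alpha^2)=2-1/N.
$$
Therefore, at the end of the step,
$$
Y=O\big(e^{-\tau-(2-1/N)b(\tau-d)}\big).\tag{13}
$$
For $N\ge2$ this follows from $Y\le2F$. For $N=1$ it follows from $F=y_A$, $y_S'=-y_S$ and $b<1$.

The value of $X$ at the end of Step 4 is continuous in $\xi$ and lies in $[\xi-o(1/\tau),\xi]$. Choose $\xi$ so that this value is $1$. Then $W=Y$ at that time. Since $b(\tau-d)=\tau f(b)/2$, estimate (13) proves item 2. ∎

**Corollary 1.** *Let $n\ge2$ and $c<c_n$. There are data with $\sigma_1=0$ and $\sigma_2=\sigma_0$, and a bang-bang schedule with $n$ cohorts, such that $\ell>c\tau$. So none of the constants in Theorem 1 can be lowered.*

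*Proof.* Since $f(\beta)\to2$ as $R\to\infty$, we can choose $R$ and $b<\beta$ so that the bracket in item 2 exceeds $c$. Then take $\tau$ large. The constant $c_1=1$ is attained by the simultaneous lock-down. ∎

The construction explains the number three. When $R$ is large, the wave passes quickly, so $S$ spends little of its allowance on avoiding it. Cohort $A$ then contains almost all the infected, and its quarantine is worth $\tau$. Group $S$ contains almost all the susceptibles, and its rotation is worth nearly $2\tau$ more.

### 4.2 The matching bound

Put $\iota=y_0/x_0$ and define the forward analogues of (8),
$$
\eta_i(t)=\iota e^{-t}+\int_0^te^{s-t}a_iF\,ds\ \le\ M(t):=\iota e^{-t}+\int_0^te^{s-t}F\,ds.
$$
Since $X_\infty\rho_i\le x_i\le x_i(0)$, variation of constants in (5) gives
$$
X_\infty\rho_i\,\eta_i\le y_i\le x_i(0)\,M.\tag{14}
$$
The next lemma finds a time, during the wave, at which at most about a fraction $\beta$ of the eventual susceptibles is shielded. It is proved in the Supplement.

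**Lemma 5.** *Assume (10) and fix $0<\varepsilon<(1-\beta)/4$. There is $c>0$ such that, for large $\tau$, every schedule with $h(X_\infty)\le e^{-\tau}$ has a time $t_1$ at which*
$$
M(t_1)\ge c/\tau,\qquad\sum_i\rho_i\eta_i(t_1)\ge(1-\beta-\varepsilon)M(t_1).
$$
*The constant $c$ and the threshold for $\tau$ depend only on $R$ and $\varepsilon$.*

**Theorem 2.** *Assume (10). Then, uniformly in $y_0$,*
$$
\lim_{\tau\to\infty}\frac{\ell_\infty^*}{\tau}=\lambda(R)=\max\Big\{2,\ 1+\frac{2\beta(R-2\beta)}{R-\beta}\Big\}.
$$

*Proof.* The lower bound follows from Proposition 1, on letting $n\to\infty$ and $b\uparrow\beta$ after $\tau\to\infty$.

For the upper bound, fix $\varepsilon$ as in Lemma 5, and put $L=\ln(1/\varepsilon)$ and $\theta=\lambda(R)-2\ge0$. Consider any schedule, with any $n$ and $T$. We may assume $h(X_\infty)\le e^{-\tau}$, since otherwise $\ell\le\tau+O(1)$. Then $1-X_\infty\le\varepsilon$ for large $\tau$. Below, $C$ denotes constants that depend only on $R$. Let $u=1-\bar a$, so that $\int_0^\infty u\,dt\le\tau$ by (6).

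*Step 1: reduction.* At the time $t_1$ of Lemma 5, define the nonnegative numbers
$$
g_i=\ln\frac{M(t_1)}{\eta_i(t_1)},\qquad g_i^*=\ln\frac{P(t_1)}{v_i(t_1)}.
$$
They measure how strongly cohort $i$ is isolated just before and just after $t_1$. Regard $\rho$ as a probability measure on the cohorts, and put
$$
\mu(z)=\rho\{i:g_i>z\},\qquad\mu^*(z)=\rho\{i:g_i^*>z\}.
$$
Define $\Gamma$ by $\sum_i\rho_ie^{-g_i-g_i^*}=e^{-\Gamma-2L}$. Item 1 of Lemma 4 and (14) give
$$
h(X_\infty)\ge X_\infty M(t_1)P(t_1)\,e^{-\Gamma-2L}.
$$
Item 1 of Lemma 3 gives
$$
\ln P(t_1)=\sum_i\rho_i\big(\ln v_i(t_1)+g_i^*\big)\ge-\int_{t_1}^\infty(2u-u^2)\,dt+\int_0^\infty\mu^*dz.
$$
Hence, with an error term that depends on $R$ and $\varepsilon$,
$$
\ell\le2\tau-Q+O(\ln\tau),\qquad Q=2\int_0^{t_1}u\,dt+\int_{t_1}^\infty u^2dt+\int_0^\infty\mu^*dz-\Gamma.\tag{15}
$$
It suffices to prove $Q\ge-(\theta+C\varepsilon)\tau-C$. This is clear if $\Gamma\le0$, so assume $\Gamma>0$.

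*Step 2: the distributions of $g$ and $g^*$.* Lemma 5 says that $\sum\rho_ie^{-g_i}\ge1-\beta-\varepsilon$. Hence $\mu(L)\le\beta+2\varepsilon$. By Markov's inequality,
$$
\rho\{i:g_i+g_i^*\le\Gamma+L\}\le\varepsilon.
$$
For $0\le z\le\Gamma$ put $b(z)=\mu(\Gamma+L-z)$. These two estimates imply
$$
b(z)\le\beta+2\varepsilon,\qquad\mu^*(z)\ge1-b(z)-\varepsilon.\tag{16}
$$
In particular $\mu^*(\Gamma)>0$, so some cohort $\omega$ has $g_\omega^*>\Gamma$.

*Step 3: two changes of time.* Put
$$
w=\frac FM,\quad K(t)=\int_t^{t_1}w\,ds\quad(t\le t_1),\qquad w^*=\frac\phi P,\quad K^*(t)=\int_{t_1}^tw^*ds\quad(t\ge t_1).
$$
By (14) and (8),
$$
w\le\sum_ia_ix_i(0)\le R-X_\infty u\le R+\varepsilon-u,\qquad w^*\le1-u.\tag{17}
$$
After time $T$ we have $w^*=1$, so $K^*\to\infty$. The identities $(e^tM)'=we^tM$ and $(e^{-t}P)'=-w^*e^{-t}P$ give
$$
e^{-g_i}=e^{-K(0)}+\int_0^{t_1}a_iwe^{-K}dt,\qquad e^{-g_i^*}=\int_{t_1}^\infty a_iw^*e^{-K^*}dt.
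$$
It follows that $g_i\le K(0)$ and
$$
\int_{\{K<g_i\}}a_iw\,dt\le1,\qquad\int_{\{K^*<g_i^*\}}a_iw^*dt\le1.\tag{18}
$$
For $t\le t_1$ put $E(t)=\sum_{i:\,g_i>K(t)}\rho_ia_i(t)$. Define $E^*$ in the same way for $t\ge t_1$, using $g_i^*$ and $K^*$. Then
$$
u\ge\mu(K)-E,\quad\int_0^{t_1}Ew\,dt\le1,\qquad u\ge\mu^*(K^*)-E^*,\quad\int_{t_1}^\infty E^*w^*dt\le1.\tag{19}
$$

*Step 4: the cost of isolation.* On $[0,1]$ consider the functions
$$
\chi(z)=\frac z{R+\varepsilon-z},\qquad\psi(z)=\min\Big\{1,\frac{z^2+\theta}{1-z}\Big\},\quad\psi(1)=1.
$$
Both are nondecreasing, with Lipschitz constants at most $C$. By (17), $u\ge\chi(u)w$. Using (19) and the substitution $z=K(t)$, we get
$$
\int_0^{t_1}u\,dt\ge\int_0^{K(0)}\chi(\mu(z))\,dz-C\ge\int_0^\Gamma\chi(b(z))\,dz-C.\tag{20}
$$
The last step uses that $\mu$ vanishes on $[K(0),\infty)$.

Again by (17), $u^2+\theta\ge\psi(u)w^*$. Therefore
$$
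u^2+\theta(1-a_\omega)\ge(1-a_\omega)\psi(u)w^*\ge\psi(u)w^*-a_\omega w^*.
$$
Integrate over the set $\{K^*\le\Gamma\}$, which is contained in $\{K^*<g_\omega^*\}$. From (6), (18) and (19) we obtain
$$
\int_{t_1}^\infty u^2dt+\theta\tau\ge\int_0^\Gamma\psi(\mu^*(z))\,dz-C.\tag{21}
$$
Integrating $w^*\le(1-a_\omega)+a_\omega w^*$ over the same set gives $\Gamma\le\tau+1$.

*Step 5: conclusion.* Combining (16), (20) and (21) yields
$$
Q+\theta\tau\ge\int_0^\Gamma\Theta(b(z))\,dz-C\varepsilon\Gamma-C,\qquad\Theta(b)=\frac{2b}{R-b}+\psi(1-b)-b.
$$
We claim that $\Theta\ge0$ on $[0,\beta]$. This is clear where $\psi(1-b)=1$. Elsewhere $b>0$, and by Remark 1
$$
\Theta(b)=\frac{1+\theta-f(b)}b\ge\frac{1+\theta-f(\beta)}b\ge0.
$$
Since $\Theta$ is Lipschitz and $b(z)\le\beta+2\varepsilon$, we conclude that $Q\ge-(\theta+C\varepsilon)\tau-C$. By (15), $\limsup\ell_\infty^*/\tau\le\lambda(R)+C\varepsilon$. Finally let $\varepsilon\to0$. ∎

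## 5 General case

We return to arbitrary levels $0\le\sigma_1<\sigma_2\le\sigma_0$ and restore the deadline. The initial state is now fixed. Let
$$
\sigma_c=\frac{\ln(\sigma_0x_0)}{x_0+y_0-1/\sigma_0}.
$$
Held forever, this reproduction number ends the epidemic exactly at herd immunity. It is the threshold that appears in [5, Proposition 1]. Our reachability condition is
$$
\sigma_1<\sigma_c<\sigma_2.\tag{22}
$$
It holds in all the simulations of [3] with $y_0=10^{-6}$, where $\sigma_c$ is about $1.22$ or $1.45$.

**Lemma 6.** *Assume (22), put $r_j=\sigma_j/\sigma_0$, and let $r_1<r<r_2$. A common control with values in $\{\sigma_1,\sigma_2\}$ leads in a finite time $t_0$ to a state with $X>1$ and $\ln X=r(X+Y-1)$.*

*Proof.* The quantity $G_r=\ln X-r(X+Y-1)$ is conserved under the common control $r\sigma_0$. By (22), $G_{r_2}<0<G_{r_1}$ initially.

Apply $\sigma_2$ first. Under this control, $X$ tends to a limit $z\le1/r_2$ with $\ln z-r_2(z-1)<0$, so $z<1$. Thus $X$ reaches $1$, and there $G_{r_1}\le0$. At the first time when $G_{r_1}=0$ we therefore have $X\ge1$ and $G_r<0$.

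Switch to $\sigma_1$ slightly before this time, when $G_{r_1}=\varepsilon>0$ and still $G_r<0$. Then $Y\to0$, and $X$ is nonincreasing with limit the smallest root $\xi$ of $\ln\xi-r_1(\xi-1)=\varepsilon$. We have $\xi>1$, and $\xi\to1$ as $\varepsilon\to0$. Since $r<1$, the limit $\ln\xi-r(\xi-1)$ of $G_r$ is positive for small $\varepsilon$. So $G_r$ vanishes at a finite time, at which $X\ge\xi>1$. ∎

**Theorem 3.** *Fix $\gamma,\sigma_0,\sigma_1,\sigma_2,x_0,y_0$ satisfying (22), and fix $p=\tau/T\in(0,1)$. As $T\to\infty$,*
$$
\ell_1=B+O(1),\qquad\ell_\infty=\hat B+O(1).
$$
*Thus the optimal gain from staggering is*
$$
\ell_\infty-\ell_1=\tau\Big(1-\frac\tau T\Big)\frac{(\sqrt{\sigma_2}-\sqrt{\sigma_1})^2}{\sigma_0}+O(1).
$$
*If $pn$ is an integer, then already $\ell_n=\hat B+O(1)$.*

*Proof.* Theorem 1 gives $\ell_1\le B$. The square root lies above its chord on $[\sigma_1,\sigma_2]$, so (1) implies $\int_0^Ta_i\,dt\ge T\sqrt{\hat\sigma/\sigma_0}$. By the Cauchy–Schwarz inequality,
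$$
\int_0^\infty(1-\bar a^2)\,dt\le\hat B.\tag{23}
$$
Moreover $y_i(0)\ge(y_0/x_0)X_\infty\rho_i\ge\sigma_0y_0e^{-\sigma_0}\rho_i$. Apply item 1 of Lemma 4 at $t=0$, then the arithmetic-geometric mean inequality, and then item 1 of Lemma 3. The result is
$$
h(X_\infty)\ge\sigma_0y_0e^{-\sigma_0}e^{-\hat B}.
$$
Hence $\ell_\infty\le\hat B+O(1)$.

For the lower bounds, use Lemma 6 with $r=\bar\sigma/\sigma_0$ in the case of one cohort, and with $r=\hat\sigma/\sigma_0$ otherwise. The time $t_0$ does not depend on $T$. Continue for a time $D=T-t_0/p$ as follows. With one cohort, use the constant control $\bar\sigma$. With $n$ equal cohorts and $pn$ an integer, rotate so that $pn$ cohorts are at level $\sigma_1$ and the others are at level $\sigma_2$. In both cases finish with $\sigma_2$ until time $T$.

These schedules satisfy (1), since $t_0+pD=\tau$. By Lemmas 1 and 2, their effective length (in the limit of fast rotation) is at least $(1-r)T-O(1)$, as required.

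For arbitrary $p$, put $\lfloor pn\rfloor$ cohorts at level $\sigma_1$ and let $n\to\infty$ with $T$ fixed. The averaged activity tends to $\sqrt{\hat\sigma/\sigma_0}$, and the same bound follows by continuous dependence. ∎

When the strict quarantine allows some transmission, the upper bound is uniform in the initial state, and any large gain requires many switches.

**Theorem 4.** *Let $\sigma_1>0$. For all data as in Section 2:*

1. *Every schedule satisfies $\ell\le\hat B+\dfrac1{2\gamma}\ln\dfrac{\sigma_0}{\sigma_1}$.*
2. *Suppose that each $s_i$ equals $\sigma_1$ on at most $k$ intervals and equals $\sigma_2$ on the rest of $[0,T]$. Then, whatever the number of cohorts,*
$$
\ell\le B+\frac{2(k+1)\sigma_0}{\gamma\sigma_1}.
$$

*Proof.* Let $\alpha=\sqrt{\sigma_1/\sigma_0}$. By (8), $\alpha P\le v_i\le P$. Item 1 of Lemma 3 and (23) give $P\ge e^{-\hat B}$. So $\nu\ge\alpha e^{-\hat B}$, and Lemma 4 proves item 1.

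In the setting of item 2 the activities are piecewise constant. Between their jumps, (7) gives
$$
(\ln\phi)'=\sum_i\rho_i(1-a_i^2).
$$
The functions $v_i$ and $P$ are continuous, and $\phi\ge\alpha^2P$. Hence at a jump
$$
|\Delta\ln\phi|\le\alpha^{-2}\sum_i\rho_i|\Delta a_i|.
$$
Each $a_i$ has at most $2k+1$ jumps, each of size at most $1$, and $\phi=1$ after time $T$. By (6), $\ln\phi\ge-B-(2k+1)\alpha^{-2}$ at all times. Finally, (8) gives $\nu\ge\alpha\inf\phi$, and $\ln(1/\alpha)\le\alpha^{-2}$. Lemma 4 completes the proof. ∎

Suppose that $\sigma_1>0$ and the hypotheses of Theorem 3 hold. Then a bang-bang schedule can obtain a fixed fraction of the optimal gain only if the number of lock-downs allowed per person is at least of order $T$.

## 6 A numerical example

The gain is visible without passing to large $\tau$. Take the values $\sigma_0=\sigma_2=1.5$, $\sigma_1=0$, $\gamma=0.01$ and $y_0=1-x_0=10^{-6}$ from [3], and remove the deadline. Then $W(0)\approx0.09454$.

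Start a fast alternation of two equal cohorts when $X=\xi\in[1,1.04]$, and continue it for a time $2\tau$. In the averaged system $Y'=(X/4-1)Y\le-0.74\,Y$. Hence $\ln X$ decreases by at most $W(0)/2.96<\ln1.04$. For some $\xi$ the alternation therefore ends at $X=1$, and so
$$
\ell_2^*\ge1.48\,\tau\qquad\text{for every }\tau>0.
$$
For $\tau=120$, solving (3) and using Theorem 1 gives the following values.

| Policy | Best value of $x_\infty$ |
|---|---|
| No quarantine | $\approx0.417$ |
| Simultaneous quarantine | $\approx0.520$ |
| Two cohorts | between $0.554$ and $0.584$ |
| Any number of cohorts | less than $0.620$ |

The herd immunity threshold is $1/\sigma_0\approx0.667$.

## 7 Conclusions

The single lock-down of [3] can be improved without lengthening anybody's quarantine, and the improvement has a sharp limit. For a complete quarantine and no mild measures, the best universal factor is $3$, or $3-\frac1{n-1}$ with $n\ge2$ cohorts. In the regime (10) with no deadline, the asymptotic factor is $\lambda(R)$. Above $R_c\approx3.11$ it is approached by treating identical people unequally.

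For fixed data satisfying (22), rotation is optimal up to a bounded error. Its effect is to replace the arithmetic mean $\bar\sigma$ of the two quarantine levels by their mean $\hat\sigma$ of order $1/2$. If $\sigma_1>0$, bang-bang calendars can obtain this gain only by splitting the quarantine into many intervals.

These results depend on the product form of transmission in (2), and they assign no cost to switching. We have not identified the optimal schedule for a given finite $\tau$. The analogue of $\lambda(R)$ for a fixed number $n\ge2$ of cohorts also remains open. Proposition 1 and Theorems 1 and 2 bound it from both sides.

## 8 Supplement

*Proof of Lemma 5.* Under the hypotheses, $X(0)=R-o(1)$, $X_\infty=1-o(1)$ and $\iota=o(1)$, uniformly over the schedules considered. We first show that the second inequality of the lemma holds on a set that carries a fixed amount of $\int M$. We then show that most of $\int M$ is carried by an interval of length $O(\tau)$.

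Put $\Lambda_i=\int_0^\infty a_iF\,dt$ and $\Lambda=\int_0^\infty F\,dt$. Then $x_i(0)=X_\infty\rho_ie^{\Lambda_i}$ and $0\le\Lambda_i\le\Lambda$, so
$$
\ln R-o(1)\le\Lambda\le R-X_\infty .
$$
By convexity of the exponential,
$$
X(0)-X_\infty=X_\infty\sum_i\rho_i(e^{\Lambda_i}-1)\le(e^\Lambda-1)\sum_i\rho_i\frac{\Lambda_i}\Lambda.
$$
The definition of $\beta$ now gives $\sum\rho_i\Lambda_i\ge(1-\beta-o(1))\Lambda$.

Let $\bar\eta=\sum\rho_i\eta_i$ and $G=\{t\ge0:\bar\eta\ge(1-\beta-\varepsilon)M\}$. We have $\bar\eta\le M$, $\int_0^\infty M=\iota+\Lambda$ and $\int_0^\infty\bar\eta=\iota+\sum\rho_i\Lambda_i$. Therefore
$$
\int_GM\,dt\ge\int_0^\infty\big(\bar\eta-(1-\beta-\varepsilon)M\big)\,dt\ge\varepsilon\ln R-o(1).\tag{24}
$$

Let $\delta=\min\{1,\frac14\varepsilon\ln R\}$. Since $1+\delta<R$, for large $\tau$ there is a time $t_\delta$ with $X(t_\delta)=1+\delta$. Put $\pi_i=x_i(t_\delta)/(1+\delta)$. On $[0,t_\delta]$ let $\tilde v$ solve
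$$
-\tilde v_i'=(1+\delta)\Big(a_i\sum_j\pi_ja_j\tilde v_j-\tilde v_i\Big),\qquad\tilde v_i(t_\delta)=1.
$$
After rescaling time, this is (7) with weights $\pi$, and (6) holds with $(1+\delta)\tau\le2\tau$ in place of $B$. By Lemma 3, $\tilde v_i\ge e^{-6\tau}$. Since $x_i\ge(1+\delta)\pi_i$ on $[0,t_\delta]$, we have
$$
\Big(\sum_i\tilde v_iy_i\Big)'\ge\delta\sum_i\tilde v_iy_i .
$$
Hence $Y(t)\le R\,e^{6\tau-\delta(t_\delta-t)}$ for $0\le t\le t_\delta$. So the integral of $Y$ over the times before $t_\delta-7\tau/\delta$ is $o(1)$.

For later times, the equation $Y'=-X'-Y$ gives
$$
\int_{t_\delta+\tau}^\infty Y\,dt\le Re^{-\tau}+X(t_\delta)-X_\infty=\delta+o(1).
$$
Let $I=[t_\delta-7\tau/\delta,\ t_\delta+2\tau]\cap[0,\infty)$. Recall that $M$ is $\iota e^{-t}$ plus the convolution of $F\le Y$ with $e^{-t}$. The values of $F$ between $t_\delta-7\tau/\delta$ and $t_\delta+\tau$ contribute at most $Re^{-\tau}$ to the integral of $M$ outside $I$. The last two estimates therefore imply
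$$
\int_{[0,\infty)\setminus I}M\,dt\le\delta+o(1).
$$
Together with (24), this gives $\int_{G\cap I}M\,dt\ge2\delta$ for large $\tau$. Since $|I|\le9\tau/\delta$, some $t_1\in G\cap I$ satisfies $M(t_1)\ge\delta^2/(5\tau)$. ∎
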